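\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,algpseudocode,algorithm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\algnewcommand\Input{\item[\bf Input:] }

\title{Simulated annealing for convex optimization without equilibrium:\\ constant-factor cooling with $O^*(n^3)$ oracle calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that simulated annealing with hit-and-run solves convex optimization problems in $\R^n$ when the temperature is halved after every $O(n^3\log^3 n)$ steps. The resulting algorithm makes $O^*(n^3)$ oracle calls, compared to $O^*(n^{4.5})$ for that of Kalai and Vempala [Math of OR 31.2 (2006): 253--266]. It needs no initial rounding, and it reaches accuracy $\bar\epsilon$ in the presence of errors of order $\bar\epsilon/(n\log n)$ in the objective. The proof does not require the walks to approach their stationary distributions. We also show that the complexity parameter of the entropic barrier is at least $(n+1)/2$ for every convex body, with equality for the Euclidean ball, as computations by Badenbroek and de Klerk [arXiv 1907.02368, 2019] had suggested. Hence schedules based on this parameter can never give such a speed-up.
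\end{abstract}

\noindent{\bf Keywords:} Simulated annealing, convex optimization, hit-and-run sampling, cooling schedule, entropic barrier

\section{Introduction}

Suppose that a convex body $K\subseteq\R^n$ is given by a membership oracle, and that we can evaluate a continuous convex function $f:K\to\R$, possibly with small errors. The problem studied here is
\begin{equation}\label{eq:problem}
f_*:=\min_{x\in K}f(x).
\end{equation}
Simulated annealing \cite{KGV} attacks \eqref{eq:problem} with a random walk whose preference for low values of $f$ grows as a temperature is lowered. For linear $f$, Kalai and Vempala \cite{KV} obtained a bound of $O^*(n^{4.5})$ oracle calls, where $O^*$ hides factors that are polylogarithmic in the problem parameters. Belloni et al.\ \cite{BLNR} proved the same bound for reaching accuracy $\bar\epsilon$ when $f$ is convex and its values carry arbitrary errors of size $\bar\epsilon/n$. Both algorithms cool slowly: it takes about $\sqrt n$ phases to halve the temperature. Kalai and Vempala showed that this is essentially unavoidable if the distributions of consecutive phases have to overlap.

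Abernethy and Hazan \cite{AH} replaced $\sqrt n$ by $\sqrt\vartheta$, where $\vartheta$ is the complexity parameter of the entropic barrier \cite{BE} of $K$. Badenbroek and de Klerk \cite{BdK} gave a complete analysis of such schedules, with a bound of $O^*(n^{8.5})$ calls. They pointed out that no body with $\vartheta<n$ was known, which left open whether faster cooling is ever possible. They also found that accurate covariance estimates are very expensive, and that a heuristic version with about $n^3$ steps per phase converged in their experiments.

We show that one can cool by a constant factor per phase on every convex body, at a cost of $O^*(n^3)$ steps per phase. Thus $O^*(n^3)$ oracle calls suffice for the whole run (Theorem \ref{thm:main}). This also holds for the inexact objectives of \cite{BLNR}, with a tolerance that is smaller by a logarithmic factor. The parameter $\vartheta$ plays no part in the speed-up. In fact, we prove that $\vartheta\geq(n+1)/2$ always holds (Theorem \ref{thm:barrier}).

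To our knowledge, the best published bound for annealing, and for the problem of \cite{BLNR} on a classical computer, is $O^*(n^{4.5})$. Recent results on mixing \cite{KookV,BKL} point to $O^*(n^{3.5})$ for the usual approach, which takes $n$ samples at $n^2$ steps each in $\sqrt n$ phases. Liu et al.\ \cite{LPST} recently reached $O^*(n^3)$ calls for the related task of isotropic rounding, halving a Gaussian cooling parameter in each phase. With oracles of high precision, the cutting plane approach of Lee, Sidford and Vempala \cite{LSV} solves \eqref{eq:problem} with $O^*(n^2)$ calls, which is nearly optimal \cite{Vem}. Our result does not improve on that bound.

\subsection{Algorithm Statement}

Let $\B$ be the Euclidean unit ball. We are given $x_0\in K$ and numbers $r,R,U,\bar\epsilon>0$ such that
\[
x_0+r\B\subseteq K\subseteq x_0+R\B,\qquad \max_Kf-f_*\leq U,\qquad \bar\epsilon\leq U.
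\]
The evaluation oracle returns the values of a Borel function $F:K\to\R$ that is uniformly close to $f$, but need not be convex.

\begin{definition}
The \emph{Boltzmann distribution at temperature $T$} on a convex body $K'\subseteq K$ is the probability distribution on $K'$ with density proportional to $e^{-F/T}$.
\end{definition}

Our walk, given in Algorithm \ref{alg:walk}, is hit-and-run with each line cut down to a short segment. The segment is placed at random around the current point, as in slice sampling \cite{Neal}. Appendix \ref{app:line} shows how to carry out a step exactly with logarithmically many oracle calls.

\begin{algorithm}[ht]
\caption{Hit-and-run on short segments}\label{alg:walk}
\begin{algorithmic}[1]
\Input convex body $K'\subseteq K$; temperature $T$; covariance matrix $\Sigma$; step size $\sigma$; starting point $x\in K'$; number of steps $\ell$.
\For{$i\in\{1,\dots,\ell\}$}
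\State Draw $g$ from $\mathcal N(0,\Sigma)$, and $\zeta$ uniformly from $[0,1)$
\State Redraw $x$ with density proportional to $e^{-F/T}$ on $K'\cap\{x+\sigma tg:-\zeta\leq t\leq1-\zeta\}$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

The annealing method is Algorithm \ref{alg:anneal}. It has one integer parameter $\Gamma$, which will be of order $n\log n$. The integers $a$ and $b$ are absolute constants, fixed in \eqref{eq:constants} below.

\begin{algorithm}[ht]
\caption{Simulated annealing with constant-factor cooling}\label{alg:anneal}
\begin{algorithmic}[1]
\Input oracles for $K$ and $F$; the data $x_0,r,R,U,\bar\epsilon$; an integer $\Gamma$.
\State $\sigma\gets1/\Gamma$,\quad $N\gets b\Gamma$,\quad $\ell\gets ab^2\Gamma^2$
\State $k_0\gets\lceil\log_2(R/r)\rceil$,\quad $m\gets k_0+\lceil\log_2(\Gamma U/\bar\epsilon)\rceil$
\State $Z_0\gets x_0$,\quad $\Sigma_0\gets r^2I$,\quad $T_0\gets2^{k_0}U$
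\For{$k\in\{0,\dots,m-1\}$}
\State $K_k\gets K\cap(x_0+2^kr\B)$
\State Draw $Y_0$ uniformly from the ellipsoid $E_k:=Z_k+\Sigma_k^{1/2}\B$
\For{$j\in\{1,\dots,N\}$}
\State Obtain $Y_j$ from Algorithm \ref{alg:walk} with input $(K_k,T_k,\Sigma_k,\sigma,Y_{j-1},\ell)$
\EndFor
\State $\Sigma_{k+1}\gets\frac1{b^2N}\sum_{j=1}^N(Y_j-Y_{j-1})(Y_j-Y_{j-1})^\top$\label{line:cov}
\State Discard the $3\Gamma$ points among $Y_0,\dots,Y_N$ with the largest $F$, and let $X_k$ be the mean of the rest\label{line:mean}
\State $Z_{k+1}\gets\frac34X_k+\frac14Z_k$,\quad $T_{k+1}\gets\frac12T_k$
\EndFor
\State \Return $Z_m$
\end{algorithmic}
\end{algorithm}

The temperature updates in \cite{KV} and in \cite{AH,BdK} are, respectively,
\begin{equation}\label{eq:old}
T_{k+1}=\Big(1-\frac1{\sqrt n}\Big)T_k\qquad\text{and}\qquad T_{k+1}=\Big(1-\frac1{\alpha\sqrt\vartheta}\Big)T_k,
\end{equation}
for a constant $\alpha>1$. They keep consecutive Boltzmann distributions close, so that the covariance of one is a good preconditioner for the next. Halving the temperature destroys this property. For example, take the standard simplex and $f(x)=-x_1$. The density of $x_1$ is proportional to $(1-x_1)^{n-1}e^{x_1/T}$, and its variance grows by a factor of order $n$ between $T=2/n$ and $T=1/n$.

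We therefore make no attempt to estimate the Boltzmann covariance. We only maintain that $E_k$ lies in a sublevel set of $f$ and approximates this set within a factor $O(\Gamma)$. This is too weak to guarantee mixing within a phase. However, it forces the walk to leave thin slabs and regions of high objective value quickly, and that turns out to be enough to restore the same property for $E_{k+1}$.

Running the walks one after another, and restarting near a sample mean, are two of the heuristics proposed in \cite{BdK}. Our product $N\ell=O^*(n^3)$ agrees with the empirical rule given there, which was applied in each phase of a slow schedule. Geometric cooling with a step covariance learned from the preceding walk goes back at least to Vanderbilt and Louie \cite{VL}. We use short segments, and increments instead of centered samples, in order to keep $E_{k+1}$ inside $K$.

\subsection{Outline of this paper}

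Section \ref{sec:prelim} collects properties of the transition operator of Algorithm \ref{alg:walk}. Section \ref{sec:escape} proves the two inequalities that take the place of a mixing theorem, and Section \ref{sec:update} uses them to analyze a single phase. The convergence of Algorithm \ref{alg:anneal} is proved in Section \ref{sec:main}. The appendices treat the entropic barrier and sampling from a segment.

\section{Preliminaries on Markov operators}\label{sec:prelim}

The letter $C$ denotes a positive absolute constant that may change from line to line. We always put $\sigma=1/\Gamma$. After an affine change of variables, every phase will take place in the following setting, which is assumed throughout Sections \ref{sec:prelim}--\ref{sec:update}.

\begin{definition}\label{def:phase}
Let $\Gamma\geq256(n+1)$ and $D\geq2$. A \emph{normalized phase} consists of
\begin{itemize}
\item a convex body $\Lambda\subseteq\R^n$ that contains $\B$ and has diameter at most $D$;
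\item a continuous convex function $V:\Lambda\to[0,\Gamma]$ with $\min_\Lambda V\leq1$, and $V\leq\Gamma/4$ on $\B$;
\item a Borel function $\widetilde V$ with $|\widetilde V-V|\leq1$.
\end{itemize}
We write $\nu$ for the distribution on $\Lambda$ with density proportional to $e^{-\widetilde V}$, and $W(u):=\max_{x,y\in\Lambda}\langle u,x-y\rangle$ for the width of $\Lambda$. The transition operator of one step of Algorithm \ref{alg:walk} on $\Lambda$, with $\Sigma=I$ and with $\widetilde V$ in place of $F/T$, is denoted by $P$.
\end{definition}

For $g\neq0$ and $\zeta\in[0,1)$, put
\[
\xi_{g,\zeta}(x):=\frac{\langle x,g\rangle}{\sigma\|g\|^2}+\zeta.
\]
Say that two points of $\Lambda$ are in the same \emph{cell} if their difference is parallel to $g$ and $\lfloor\xi_{g,\zeta}\rfloor$ takes the same value at both. Let $\Pi_{g,\zeta}$ be the conditional expectation under $\nu$ given the cell. It is an orthogonal projection in $L^2(\nu)$. If $\zeta$ is uniform, then so is the fractional part of $\xi_{g,\zeta}(x)$. Hence $P=\E\,\Pi_{g,\zeta}$, where $g$ is standard Gaussian and $\zeta$ is uniform. In particular, $P$ is self-adjoint with spectrum in $[0,1]$, and $\nu$ is stationary.

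\begin{definition}
The \emph{Dirichlet form} of $\varphi\in L^2(\nu)$ is
\[
\cE(\varphi):=\langle\varphi,(I-P)\varphi\rangle_\nu=\E\|\varphi-\Pi_{g,\zeta}\varphi\|_\nu^2 .
\]
\end{definition}

The points $Y_0,\dots,Y_N$ form a Markov chain with operator $Q:=P^\ell$. For a bounded function $k\geq0$ on $\Lambda\times\Lambda$, let $Q[k]$ be the operator with kernel $k(x,y)Q(x,\mathrm dy)$. Its norm on $L^2(\nu)$ is monotone in $k$. If $Y_0$ has distribution $\nu$, the Markov property gives
\begin{equation}\label{eq:product}
\E\prod_{j=1}^Nk_j(Y_{j-1},Y_j)=\langle1,Q[k_1]\cdots Q[k_N]1\rangle_\nu\leq\prod_{j=1}^N\|Q[k_j]\|.
\end{equation}

The next lemma limits the speed of the walk. It is a bound of Varopoulos--Carne type \cite{Carne}, and we prove it by the conjugation method of Davies \cite{Davies}.

\begin{lemma}\label{lem:speed}
Let $u$ be a unit vector, and $k(x,y)=\exp\big(\langle u,y-x\rangle^2/(4\sigma^2\ell)\big)$. Then $\|Q[k]\|\leq\sqrt2$.
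\end{lemma}
\begin{proof}
For $\lambda\in\R$, let $M_\lambda$ be multiplication by $e^{\lambda\langle u,x\rangle}$. On each cell, $M_{-\lambda}\Pi_{g,\zeta}M_\lambda$ has rank one, and its squared norm is the product of the averages of $e^{2\lambda\langle u,x\rangle}$ and $e^{-2\lambda\langle u,x\rangle}$ over the cell. The function $\langle u,x\rangle$ varies by at most $\sigma|\langle u,g\rangle|$ on a cell. By the Kantorovich inequality, the product is at most $\cosh^2(\lambda\sigma\langle u,g\rangle)$. Thus
\[
\|M_{-\lambda}PM_\lambda\|\leq\E\cosh(\lambda\sigma\langle u,g\rangle)=e^{\lambda^2\sigma^2/2},
\qquad\text{so}\qquad\|M_{-\lambda}QM_\lambda\|\leq e^{\lambda^2\sigma^2\ell/2}.
\]
Now take $\lambda=\gamma/\sqrt{2\sigma^2\ell}$ with $\gamma$ standard normal. Then $Q[k]=\E[M_{-\lambda}QM_\lambda]$, and $\|Q[k]\|\leq\E e^{\gamma^2/4}=\sqrt2$.
\end{proof}

\section{Escape Conditions}\label{sec:escape}

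The aim of this section is to show that a function with a small Dirichlet form cannot be concentrated on a thin slab, or on the set where $V$ is large. Both facts will follow once we know that such a function hardly changes under a small homothety.

It is convenient to make the objective linear by passing to the epigraph
\[
\Omega:=\{y=(x,t)\in\R^{n+1}:x\in\operatorname{int}\Lambda,\ V(x)/\Gamma<t<3\}.
\]
This open convex set contains the open unit ball around $(0,2)$, and its diameter is at most $3D$. Let $\mu$ be the probability distribution on $\Omega$ with density proportional to $e^{-\Gamma t}$. Its $x$-marginal has density proportional to $e^{-V}-e^{-3\Gamma}$, which lies between $\frac12e^{-V}$ and $e^{-V}$. Regarding functions on $\Lambda$ as functions on $\Omega$, we therefore have
\begin{equation}\label{eq:compare}
\frac1{2e^2}\|\varphi\|_\nu^2\leq\|\varphi\|_\mu^2\leq2e^2\|\varphi\|_\nu^2 .
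\end{equation}
Put $\omega(y):=\min\{\operatorname{dist}(y,\partial\Omega),\sigma\}$, and note that $\omega$ is $1$-Lipschitz.

Our first step is to approximate $\varphi$ by a function with a controlled gradient. The idea of testing hit-and-run against divergences of vector fields is due to Kook and Vempala \cite{KookV}. The link with gradients weighted by the distance to the boundary, which they also use, comes from Zsupp\'an \cite{Zsu}. We need a version for short segments and non-uniform densities, and we prove it in full.

\begin{lemma}\label{lem:smooth}
For every $\varphi\in L^2(\nu)$ there is an $h\in H^1_{\rm loc}(\Omega)$ such that
\[
\|\varphi-h\|_\mu^2+\|\omega\nabla h\|_\mu^2\leq C\,\cE(\varphi).
\]
\end{lemma}
\begin{proof}
For a vector field $w$, write $\Div_\mu w:=e^{\Gamma t}\Div(e^{-\Gamma t}w)=\Div w-\Gamma w_{n+1}$. Matrices are measured in the Frobenius norm. We first claim that every smooth $w$ with compact support in $\Omega$ satisfies
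\begin{equation}\label{eq:dual}
\langle\varphi,\Div_\mu w\rangle_\mu^2\leq C\,\cE(\varphi)\big(\|\Div w\|_\mu^2+\|\nabla w\|_\mu^2+\Gamma^2\|w\|_\mu^2\big).
\end{equation}
Let $v=(g,g_0)$ be standard Gaussian in $\R^{n+1}$, let $\zeta$ be uniform, and define $\beta:=1-\cos(2\pi\xi_{g,\zeta})$. The averages of $\beta$ and $\partial_v\beta$ over $\zeta$ are $1$ and $0$, and $|\partial_v\beta|\leq2\pi\Gamma$. Consider
\[
\psi:=e^{\Gamma t}\,\partial_v\big(e^{-\Gamma t}\beta\langle v,w\rangle\big)
=\beta\langle v,(\nabla w)v\rangle+(\partial_v\beta-\Gamma g_0\beta)\langle v,w\rangle .
\]
At every point we have $\E\psi=\Div_\mu w$. Since $\E\langle v,Av\rangle^2\leq(\operatorname{tr}A)^2+2\|A\|^2$ for any matrix $A$, we also have
\[
\E\psi^2\leq C\big((\Div w)^2+\|\nabla w\|^2+\Gamma^2\|w\|^2\big).
\]
On a line parallel to $v$, the function $\Pi_{g,\zeta}\varphi$ is constant between consecutive integer values of $\xi_{g,\zeta}$. The function $\beta\langle v,w\rangle$ vanishes at these values and near $\partial\Omega$. Integrating along such lines gives $\langle\Pi_{g,\zeta}\varphi,\psi\rangle_\mu=0$. Hence
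\[
\langle\varphi,\Div_\mu w\rangle_\mu=\E\langle\varphi-\Pi_{g,\zeta}\varphi,\psi\rangle_\mu,
\]
and \eqref{eq:dual} follows from the Cauchy--Schwarz inequality and \eqref{eq:compare}. By mollification, it extends to all $H^1$ fields with compact support in $\Omega$.

Now let $h$ minimize $\|\varphi-h\|_\mu^2+\|\omega\nabla h\|_\mu^2$ over the Hilbert space of functions with $h,\omega\nabla h\in L^2(\mu)$, and call the minimum $J$. The optimality condition is $\langle\varphi-h,\chi\rangle_\mu=\langle\omega\nabla h,\omega\nabla\chi\rangle_\mu$ for all $\chi$ in this space. It implies that
\[
\Div_\mu(\omega^2\nabla h)=h-\varphi\qquad\text{and}\qquad J=\langle\varphi,\varphi-h\rangle_\mu,
\]
where the second identity uses $\chi=h$.

For $\delta>0$, define the compactly supported field
\[
w_\delta:=(\omega-\delta)_+^2\nabla h=(1-\delta/\omega)_+^2\,\omega^2\nabla h.
\]
Write $\curl w:=(\partial_iw_j-\partial_jw_i)_{i<j}$. A gradient has zero curl, so the product rule gives, almost everywhere,
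\[
\Gamma\|w_\delta\|\leq\omega\|\nabla h\|,\qquad
\|\curl w_\delta\|\leq2\omega\|\nabla h\|,\qquad
|\Div_\mu w_\delta|\leq|\varphi-h|+2\omega\|\nabla h\|.
\]
Moreover, $\Div_\mu w_\delta\to h-\varphi$ almost everywhere as $\delta\to0$, and thus in $L^2(\mu)$.

By Plancherel's theorem, a field $w\in L^2(\R^{n+1})$ with divergence and curl in $L^2$ belongs to $H^1$, and $\int\|\nabla w\|^2=\int(\Div w)^2+\int\|\curl w\|^2$. Apply this to $e^{-\Gamma t/2}w_\delta$. The terms that come from differentiating the exponential have norm at most $\Gamma e^{-\Gamma t/2}\|w_\delta\|$. It follows that
\[
\|\Div w_\delta\|_\mu^2+\|\nabla w_\delta\|_\mu^2+\Gamma^2\|w_\delta\|_\mu^2\leq CJ .
\]
Inserting $w_\delta$ in \eqref{eq:dual} and letting $\delta\to0$ yields $J^2\leq C\cE(\varphi)J$.
\end{proof}

For $p\in\Omega$ and $\tau\geq0$, let $H_\tau(y):=p+e^{-\tau}(y-p)$. This homothety maps $\Omega$ into itself. If $\tau\leq\sigma$, its Jacobian is at least $e^{-1}$, and it changes $\Gamma t$ by at most $3$. So for measurable $A\subseteq\Omega$ and $\psi\in L^2(\mu)$,
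\begin{equation}\label{eq:change}
\int_A(\psi\circ H_\tau)^2\diff\mu\leq e^4\int_{H_\tau(A)}\psi^2\diff\mu\qquad(0\leq\tau\leq\sigma).
\end{equation}

\begin{lemma}\label{lem:homothety}
Suppose that $\Omega$ contains the open ball with center $p$ and radius $\rho\leq1$. Then, for $0\leq\tau\leq\sigma$ and $\varphi\in L^2(\nu)$,
\[
\|\varphi-\varphi\circ H_\tau\|_\mu^2\leq C(D/\rho)^2\,\cE(\varphi).
\]
\end{lemma}
\begin{proof}
Let $\kappa(s):=\min\{s,\sigma\}$. We will use the Hardy-type inequality
\begin{equation}\label{eq:hardy}
\int_0^\infty\Big(\int_s^{s+\sigma}G\Big)^2\diff s\leq6\int_0^\infty\kappa^2G^2\qquad(G\geq0).
\end{equation}
To verify it, note that $\int_s^{s+\sigma}\kappa^{-3/2}\leq3\kappa(s)^{-1/2}$. By Cauchy--Schwarz, the integrand on the left is at most $3\kappa(s)^{-1/2}\int_s^{s+\sigma}\kappa^{3/2}G^2$. Now exchange the integrals and use $\int_{(s-\sigma)_+}^s\kappa^{-1/2}\leq2\kappa(s)^{1/2}$.

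Take $h$ from Lemma \ref{lem:smooth}, and introduce polar coordinates $y=p+e^{-s}(z-p)$ with $z\in\partial\Omega$ and $s>0$. In these coordinates $H_\tau$ is the shift $s\mapsto s+\tau$. Given $z$, the density of $s$ under $\mu$ is proportional to $e^{-(n+1)s-\Gamma t}$, which varies by a factor of at most $e^4$ on an interval of length $\sigma$. On almost every ray, $h$ is locally absolutely continuous with $|\partial_sh|\leq3D\|\nabla h\|$. By convexity, $y$ has distance at least $\rho(1-e^{-s})$ to $\partial\Omega$, so $\omega\geq\rho\kappa(s)/2$.

Apply \eqref{eq:hardy} on each ray, with $G$ equal to $|\partial_sh|$ times the square root of the density. This gives
\[
\|h-h\circ H_\tau\|_\mu^2\leq C(D/\rho)^2\|\omega\nabla h\|_\mu^2 .
\]
By \eqref{eq:change}, both $\varphi-h$ and $(\varphi-h)\circ H_\tau$ have norm at most $e^2\|\varphi-h\|_\mu$. The triangle inequality and Lemma \ref{lem:smooth} complete the proof.
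\end{proof}

We can now derive the two inequalities on which the rest of the analysis is based.

\begin{theorem}\label{thm:escape}
There is an absolute constant $C_1\in\mathbb N$ such that the following hold for every normalized phase and every $\varphi\in L^2(\nu)$.
\begin{enumerate}
\item[(i)] Let $u$ be a unit vector, $s\in\R$, and $q\in\mathbb N$. The slab $S=\{x\in\Lambda:s\leq\langle u,x\rangle<s+\sigma W(u)/(8q)\}$ satisfies
\[
\int_S\varphi^2\diff\nu\leq\frac{C_1}q\|\varphi\|_\nu^2+C_1D^2\cE(\varphi).
\]
\item[(ii)] The set $S=\{x\in\Lambda:V(x)>\Gamma/16\}$ satisfies
\[
\int_S\varphi^2\diff\nu\leq C_1e^{-\Gamma/C_1}\|\varphi\|_\nu^2+C_1D^2\cE(\varphi).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:compare}, we may replace $\nu$ by $\mu$ in the integrals and norms, and $S$ by $A:=\Omega\cap(S\times\R)$.

(i) As $z$ ranges over $\Lambda$, the number $\langle u,z/2\rangle$ ranges over an interval of length $W(u)/2$. Pick $z$ with $|\langle u,z/2\rangle-s|\geq W(u)/4$, and let $p=(z/2,2)$. Then Lemma \ref{lem:homothety} applies with $\rho=1/2$.

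Put $\tau_i=i\sigma/q$ for $i=1,\dots,q$. On $H_{\tau_i}(A)$, the values of $\langle u,x\rangle$ lie in a half-open interval of length at most $\sigma W(u)/(8q)$. The left end points of consecutive intervals differ by at least $(e^{-\tau_i}-e^{-\tau_{i+1}})W(u)/4\geq\sigma W(u)/(8q)$. Hence the sets $H_{\tau_i}(A)$ are disjoint. By Lemma \ref{lem:homothety} and \eqref{eq:change},
\[
\int_A\varphi^2\diff\mu\leq2e^4\int_{H_{\tau_i}(A)}\varphi^2\diff\mu+CD^2\cE(\varphi).
\]
Averaging over $i$ proves (i).

(ii) Let $x_*$ minimize $V$, so that $(x_*,\sigma)$ lies in the closure of $\Omega$. Lemma \ref{lem:homothety} applies with $\rho=1/256$ and $p=(1-\rho)(x_*,\sigma)+\rho(0,2)$. The last coordinate of $p$ is at most $1/64$. Thus, at a point with $t\geq1/32$, the map $H_\sigma$ lowers $t$ by at least $(1-e^{-\sigma})/64\geq\sigma/128$, and by at most $3\sigma$. It therefore raises the density of $\mu$ by a factor of at least $e^{1/128}$, while its Jacobian is at least $e^{-1/256}$.

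Let $I(\lambda):=\big(\int_{\{t\geq\lambda\}}\varphi^2\diff\mu\big)^{1/2}$. The triangle inequality, Lemma \ref{lem:homothety}, and a change of variables give
\[
I(\lambda)\leq e^{-1/512}I(\lambda-3\sigma)+CD\sqrt{\cE(\varphi)}\qquad(\lambda\geq1/32).
\]
Starting from $\lambda=1/16$, this can be applied at least $\Gamma/96$ times. Summing the geometric series,
\[
I(1/16)\leq e^{-\Gamma/(96\cdot512)}\|\varphi\|_\mu+CD\sqrt{\cE(\varphi)} .
\]
Since $A\subseteq\{t\geq1/16\}$, squaring proves (ii).
\end{proof}

\section{Covariance and Mean Updates}\label{sec:update}

We now fix the constants. Let
\begin{equation}\label{eq:constants}
q:=400C_1,\qquad a:=48^2q^3,\qquad b\geq10\ \text{ an integer with }\ \frac{160\,a\ln b}{b}\leq\frac1{16}.
\end{equation}
With $N=b\Gamma$ and $\ell=ab^2\Gamma^2$ as in Algorithm \ref{alg:anneal}, we take
\[
D:=48qb\Gamma,\qquad\text{so that}\qquad\ell=qD^2\quad\text{and}\quad\sigma^2\ell=ab^2 .
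\]
From here on, $\Gamma\geq C_0n\ln(n+1)$ for an absolute constant $C_0$. Under this condition $n\ln(\Gamma)/\Gamma$ is as small as we like when $C_0$ is large. We can thus choose $C_0$ so that $\Gamma\geq256(n+1)$ and
\begin{equation}\label{eq:large}
100\,nN\ell\,(48qD\Gamma)^n\leq e^{\Gamma/4},\qquad\big(1+C_1e^{-\Gamma/C_1}\big)^{N+1}\leq2 .
\end{equation}

In the next three lemmas, $Y_0,\dots,Y_N$ is the chain with operator $Q$ started from $\nu$, and $\Delta_j:=Y_j-Y_{j-1}$. The algorithm has no such starting point. However, the failure probabilities will be small enough to survive a change of the initial distribution. This use of Dirichlet forms to bound large deviations follows Donsker and Varadhan \cite{DV}.

The first lemma says that few samples have a high objective value.

\begin{lemma}\label{lem:hot}
With probability at least $1-2e^{-2\Gamma}$, at most $3\Gamma$ of the points $Y_0,\dots,Y_N$ satisfy $V(Y_j)>\Gamma/16$.
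\end{lemma}
\begin{proof}
Let $S=\{V>\Gamma/16\}$, $\eta=C_1e^{-\Gamma/C_1}$, and $A=Q^{1/2}(1+\one_S)Q^{1/2}$. Since $\ell\geq C_1D^2$, Theorem \ref{thm:escape}(ii) shows that
\[
0\preceq A\preceq P^\ell\big((1+\eta)I+\ell(I-P)\big)\preceq(1+\eta)I,
\]
where the last step uses $\lambda^\ell(1+\ell(1-\lambda))\leq1$ for $\lambda\in[0,1]$. If $L$ is the number of samples in $S$, then $\E\,2^L=\langle1,A^{N+1}1\rangle_\nu\leq2$ by \eqref{eq:large}. Markov's inequality gives $\mathbb P\{L>3\Gamma\}\leq2\cdot8^{-\Gamma}\leq2e^{-2\Gamma}$.
\end{proof}

Next we bound the covariance of the increments from below. As in the small-ball method \cite{KM}, it is enough to show that half of them are not too short in any given direction.

\begin{lemma}\label{lem:spread}
With probability at least $1-e^{-2\Gamma}$,
\[
\frac1{b^2N}\sum_{j=1}^N\langle u,\Delta_j\rangle^2\geq\Big(\frac{2W(u)}D\Big)^2\qquad\forall u\in\R^n .
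\]
\end{lemma}
\begin{proof}
Put $\gamma=\sigma/(8q)$, and fix a unit vector $u$. Partition $\Lambda$ into consecutive slabs $S_i$ with normal $u$ and width $\gamma W(u)$. We have $\cE(Q^{1/2}\varphi)\leq\|\varphi\|_\nu^2/\ell$, because $\lambda^\ell(1-\lambda)\leq1/\ell$ on $[0,1]$. By Theorem \ref{thm:escape}(i),
\[
\|\one_{S_i}Q^{1/2}\|^2\leq\frac{C_1}q+\frac{C_1D^2}\ell=\frac1{200},
\]
and so $\|\one_{S_i}Q\one_{S_{i'}}\|\leq1/200$ for all $i,i'$.

Let $k$ be the indicator of $|\langle u,y-x\rangle|\leq\gamma W(u)$. The kernel of $Q[k]$ is dominated by that of $\sum_{|i-i'|\leq1}\one_{S_i}Q\one_{S_{i'}}$. This operator has three block diagonals, so $\|Q[k]\|\leq3/200\leq1/64$. By \eqref{eq:product} and a union bound over index sets, the probability that $|\langle u,\Delta_j\rangle|\leq\gamma W(u)$ for at least $N/2$ indices is at most $2^N64^{-N/2}=4^{-N}$.

The unit sphere has a $\gamma/(2D)$-net with at most $(6D/\gamma)^n\leq e^{\Gamma/4}$ elements. So, with probability at least $1-e^{\Gamma/4}4^{-N}\geq1-e^{-2\Gamma}$, every $u'$ in the net satisfies $|\langle u',\Delta_j\rangle|>\gamma W(u')$ for more than $N/2$ indices. Let $u$ be any unit vector, and $u'$ the closest point of the net. We have $\|\Delta_j\|\leq D$ and $W(u)\geq2$, and $W$ is $D$-Lipschitz. For the same indices, therefore,
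\[
|\langle u,\Delta_j\rangle|\geq\gamma W(u)-\gamma\geq\gamma W(u)/2 .
\]
Hence $\frac1N\sum_j\langle u,\Delta_j\rangle^2\geq(\gamma W(u)/3)^2$. The claim follows since $\gamma/(3b)=2/D$.
\end{proof}

The third lemma shows that a small set of increments cannot contribute much to the covariance.

\begin{lemma}\label{lem:few}
With probability at least $1-e^{-2\Gamma}$, every unit vector $u$ and every $J\subseteq\{1,\dots,N\}$ with $|J|\leq10\Gamma$ satisfy
\[
\frac1{b^2N}\sum_{j\in J}\langle u,\Delta_j\rangle^2\leq\frac1{16}.
\]
\end{lemma}
\begin{proof}
We may assume that $|J|=10\Gamma$. For fixed $u$ and $J$, Lemma \ref{lem:speed}, \eqref{eq:product}, and Markov's inequality give
\[
\mathbb P\Big\{\sum_{j\in J}\langle u,\Delta_j\rangle^2>40\sigma^2\ell\,\Gamma\ln b\Big\}\leq(\sqrt2/b)^{10\Gamma}.
\]
There are at most $(eb/10)^{10\Gamma}$ sets $J$, and the unit sphere has a $\frac12$-net with at most $5^n$ elements. The union bound over both is $5^n(e\sqrt2/10)^{10\Gamma}\leq e^{-2\Gamma}$. Passing from the net to the sphere increases the maximum of a positive semidefinite quadratic form by a factor of at most $4$. The quantity in the lemma is then at most $160\sigma^2\ell\,\Gamma\ln b/(b^2N)=160a\ln b/b$, and \eqref{eq:constants} applies.
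\end{proof}

Together, these lemmas describe the outcome of a phase that is started as in Algorithm \ref{alg:anneal}.

\begin{theorem}\label{thm:phase}
Consider a normalized phase, and let $Y_0,\dots,Y_N$ be the chain with operator $Q$ started from the uniform distribution on $\B$. Compute $\Sigma'$ and $X$ as in lines \ref{line:cov} and \ref{line:mean} of Algorithm \ref{alg:anneal}, ranking the points by $\widetilde V$. Then, with probability at least $1-e^{-\Gamma}$,
\begin{enumerate}
\item[(i)] the ellipsoid $E':=\frac34X+(\Sigma')^{1/2}\B$ is contained in $\Lambda$, and $V\leq\Gamma/8$ on $E'$;
\item[(ii)] $W(u)\leq\frac12D\,\|(\Sigma')^{1/2}u\|$ for all $u\in\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\Lambda\subseteq D\B$, $V\geq0$ on $\Lambda$, and $V\leq\Gamma/4$ on $\B$. The density of $Y_0$ with respect to $\nu$ is thus at most $e^{\Gamma/4+2}D^n\leq e^{\Gamma/2}$. Consequently, the conclusions of Lemmas \ref{lem:hot}--\ref{lem:few} all hold, except with probability $4e^{-2\Gamma}e^{\Gamma/2}\leq e^{-\Gamma}$. Assume that they do. Then (ii) is Lemma \ref{lem:spread}.

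Let $G$ be the set of indices of the points that were kept. If a kept point has $V>\Gamma/16$, then by Lemma \ref{lem:hot} some discarded point has $V\leq\Gamma/16$. As $|\widetilde V-V|\leq1$, it follows that
\begin{equation}\label{eq:kept}
V(Y_j)\leq\Gamma/16+2\leq\Gamma/12\qquad\forall j\in G.
\end{equation}

Fix a unit vector $u$, and let $s_j:=\max_{i\in G}\langle u,Y_i\rangle-\langle u,Y_j\rangle$ for $j\in G$. These numbers are nonnegative, with mean $\bar s=\max_{i\in G}\langle u,Y_i\rangle-\langle u,X\rangle$. Since $|G|\leq N$, at most $2N/b=2\Gamma$ of them exceed $b\bar s/2$. Call these indices, and the discarded ones, exceptional. There are at most $5\Gamma$ exceptional indices, so at most $10\Gamma$ increments have an exceptional end point. All other increments satisfy $|\langle u,\Delta_j\rangle|\leq b\bar s/2$. By Lemma \ref{lem:few},
\[
\|(\Sigma')^{1/2}u\|^2\leq\bar s^2/4+1/16 .
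\]
Therefore
\[
\max_{x\in E'}\langle u,x\rangle\leq\tfrac34\langle u,X\rangle+\tfrac12\bar s+\tfrac14\leq\tfrac34\max_{i\in G}\langle u,Y_i\rangle+\tfrac14 .
\]
This holds for every unit vector $u$, which means that $E'\subseteq\frac34\conv\{Y_i:i\in G\}+\frac14\B\subseteq\Lambda$. By \eqref{eq:kept} and convexity, $V\leq\frac34\cdot\frac\Gamma{12}+\frac14\cdot\frac\Gamma4=\frac\Gamma8$ on $E'$.
\end{proof}

\section{Rate of convergence proof for Algorithm \ref{alg:anneal}}\label{sec:main}

Each conclusion of Theorem \ref{thm:phase} is better by a factor of two than what the next phase requires. This leaves room to halve the temperature and to double the radius of the ball that defines $K_k$.

\begin{theorem}\label{thm:main}
Let $K\subseteq\R^n$ be a convex body with $x_0+r\B\subseteq K\subseteq x_0+R\B$. Let $f:K\to\R$ be continuous and convex with $\max_Kf-f_*\leq U$, and let $\bar\epsilon\in(0,U]$. Pick an integer $\Gamma\geq C_0n\ln(n+1)$, and suppose that $|F-f|\leq\bar\epsilon/\Gamma$ on $K$. Algorithm \ref{alg:anneal} has
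\[
m=\lceil\log_2(R/r)\rceil+\lceil\log_2(\Gamma U/\bar\epsilon)\rceil
\]
phases of $O(\Gamma^3)$ hit-and-run steps each. With probability at least $1-3me^{-\Gamma/2}$, it returns a point $Z_m\in K$ with $f(Z_m)-f_*\leq\bar\epsilon$, after
\[
O\big(\Gamma^3m\log(\Gamma U/\bar\epsilon)\big)
\]
calls to the membership and evaluation oracles.
\end{theorem}
\begin{proof}
Let $\Lambda_k:=\{x\in K_k:f(x)-f_*\leq\Gamma T_k\}$. We will maintain the two conditions
\begin{align}
&E_k\subseteq K_k\quad\text{and}\quad f-f_*\leq\Gamma T_k/4\ \text{ on }E_k,\label{eq:inner}\\
&\max_{x,y\in\Lambda_k}\langle u,x-y\rangle\leq D\,\|\Sigma_k^{1/2}u\|\qquad\forall u\in\R^n.\label{eq:outer}
\end{align}
For $k\leq k_0$ we have $T_k\geq U$, and thus $\Lambda_k=K_k$. For $k\geq k_0$ we have $K_k=K$. Since $E_0=K_0=\Lambda_0$, both conditions hold for $k=0$.

Suppose that they hold for some $k<m$, and condition on the earlier phases. By \eqref{eq:outer}, $\Sigma_k$ is invertible. Once $K_k$ is fixed, a phase commutes with affine maps, so we may assume that $Z_k=0$ and $\Sigma_k=I$. Put $V=(f-f_*)/T_k$ and $\widetilde V=(F-f_*)/T_k$. As $T_k>\bar\epsilon/\Gamma$, we have $|\widetilde V-V|\leq1$. Moreover, $V\leq1$ everywhere if $k\leq k_0$, and $\min_{\Lambda_k}V=0$ if $k\geq k_0$. Hence $(\Lambda_k,V,\widetilde V)$ is a normalized phase.

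The algorithm walks on $K_k$ instead of $\Lambda_k$, and we show next that this makes little difference. The measure $e^{-\widetilde V}\mathrm dx$ on $K_k$ is invariant. The law of $Y_0$ is at most $e^{\Gamma/4+1}/\vol(\B)$ times this measure, and so the same holds for the law of every later iterate. Let $A$ be the set of points of $K_k$ outside $(1-e^{-\Gamma})\Lambda_k$. We claim that
\begin{equation}\label{eq:tail}
\int_Ae^{-V}\diff x\leq(n+2^{n+1})e^{-\Gamma}\vol(\Lambda_k).
\end{equation}
Indeed, $A\cap\Lambda_k$ has volume at most $ne^{-\Gamma}\vol(\Lambda_k)$. The rest of $A$ is empty unless $k>k_0$. In that case, convexity shows that $\{V\leq(i+1)\Gamma\}$ lies in the dilation of $\Lambda_k$ by a factor $i+1$ about a minimizer of $f$. The rest of $A$ thus contributes at most $\vol(\Lambda_k)\sum_{i\geq1}(i+1)^ne^{-i\Gamma}\leq2^{n+1}e^{-\Gamma}\vol(\Lambda_k)$.

A standard Gaussian direction has norm greater than $\Gamma$ with probability at most $2^{n/2}e^{-\Gamma^2/4}\leq e^{-\Gamma}$. By \eqref{eq:tail} and \eqref{eq:large}, the probability that some iterate of the phase lies in $A$, or that some direction has norm greater than $\Gamma$, is at most
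\begin{equation}\label{eq:exit}
(N\ell+1)\Big(e^{\Gamma/4+2}D^n(n+2^{n+1})+1\Big)e^{-\Gamma}\leq e^{-\Gamma/2}.
\end{equation}

Given $g$ and $\zeta$, a step on $\Lambda_k$ is a step on $K_k$ conditioned to land in $\Lambda_k$. The two walks can therefore be coupled so that they agree until the walk on $K_k$ leaves $\Lambda_k$. It follows that the conclusions of Theorem \ref{thm:phase} hold for the algorithm, except with probability $e^{-\Gamma/2}+e^{-\Gamma}$. As $T_{k+1}=T_k/2$, conclusion (i) gives \eqref{eq:inner} for $k+1$. Furthermore, $\Lambda_{k+1}\subseteq x_0+2(\Lambda_k-x_0)$ if $k<k_0$, and $\Lambda_{k+1}\subseteq\Lambda_k$ otherwise. No width more than doubles, so conclusion (ii) gives \eqref{eq:outer} for $k+1$.

It remains to count the oracle calls of the phase. Outside the event bounded in \eqref{eq:exit}, every iterate is the center of a ball of radius $e^{-\Gamma}$ in $K_k$, and $\sigma\|g\|\leq1$ in every step. The feasible values of $t$ in Algorithm \ref{alg:walk} then form an interval of length at least $e^{-\Gamma}$, on which $V$ varies by at most $\Gamma U/\bar\epsilon$. By Lemma \ref{lem:line}, a step costs $O(\log(\Gamma U/\bar\epsilon))$ calls, followed by trials that each succeed with probability bounded below by an absolute constant. By the Chernoff bound, $CN\ell$ trials suffice for the whole phase, except with probability $e^{-\Gamma}$.

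In total, a phase fails with probability at most $3e^{-\Gamma/2}$. If no phase fails, then \eqref{eq:inner} for $k=m$ shows that $Z_m\in K$ and $f(Z_m)-f_*\leq\Gamma T_m/4\leq\bar\epsilon$.
\end{proof}

For a failure probability $p$, one may take $\Gamma$ of order $n\ln(n+1)+\ln(m/p)$. The number of oracle calls is then $O^*(n^3)$. For a linear objective $\langle c,x\rangle$ with $\|c\|=1$, one can use $F=f$ and $U=2R$, and only the membership oracle is needed. In contrast to \cite{BdK}, the input contains no uniform sample from $K$ and no covariance estimate, since the first $k_0$ phases do the rounding.

\section{Conclusion}

We have proved that simulated annealing solves \eqref{eq:problem} with $O^*(n^3)$ oracle calls while halving the temperature in each phase. The slow schedules \eqref{eq:old} serve to keep the walk near equilibrium, and optimization does not need this. Our constants are far too large for computation, and we have not tested the method numerically. Two questions remain open. The first is whether the same bound holds for the unmodified heuristic of \cite{BdK}, which uses full chords and takes the centered samples themselves as directions. The second is whether some form of annealing can match the $O^*(n^2)$ calls of \cite{LSV}.

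\appendix

\section{The smallest complexity parameter of an entropic barrier}\label{app:barrier}

Let $\Var_\theta$ denote the variance under the distribution on $K$ with density proportional to $e^{\langle\theta,x\rangle}$. By \cite[equation (2)]{BdK}, the complexity parameter of the entropic barrier is the affine invariant
\[
\vartheta(K)=\sup_{\theta\in\R^n}\Var_\theta\langle\theta,X\rangle .
\]
Chewi \cite{Chewi} proved that $\vartheta(K)\leq n$. Numerical evidence in \cite[Appendix A]{BdK} indicated the value $(n+1)/2$ for the ball. This value is correct, and no body does better.

\begin{theorem}\label{thm:barrier}
Every convex body $K\subseteq\R^n$ satisfies $\vartheta(K)\geq(n+1)/2$, and $\vartheta(\B)=(n+1)/2$.
\end{theorem}
\begin{proof}
Put $\kappa=(n+1)/2$. After scaling, $K\subseteq\B$ and $K$ contains a unit vector $z$. Let $y=1-\langle z,x\rangle$, which has minimum $0$ on $K$, and take $\theta=\beta z$ with $\beta>0$. Define $\Phi(\beta)=\int_Ke^{-\beta y}\diff x$. The mean of $y$ is $M(\beta)=-\Phi'(\beta)/\Phi(\beta)$. It tends to $0$ as $\beta\to\infty$, and $-M'(\beta)=\Var y\leq\vartheta(K)/\beta^2$. Integrating twice, we find $M(\beta)\leq\vartheta(K)/\beta$, and
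\[
\Phi(\beta)\geq\Phi(1)\,\beta^{-\vartheta(K)}\qquad(\beta\geq1).
\]
On the other hand, the section of $\B$ at level $y$ has radius at most $\sqrt{2y}$. So $\Phi(\beta)$ is at most $\beta^{-\kappa}$ times a factor that depends only on $n$. Letting $\beta\to\infty$ gives $\vartheta(K)\geq\kappa$.

Now let $K=\B$. By symmetry, it suffices to show that $\beta^2\Var y\leq\kappa$. For $n=1$, we have $\beta^2\Var y=1-\beta^2/\sinh^2\beta\leq1$. For $n\geq2$, the density $\varrho$ of $y$ is proportional to $(y(2-y))^{\kappa-1}e^{-\beta y}$ on $[0,2]$. It vanishes at both end points, and
\[
(y\varrho)'=\big(\kappa-\beta y-s(y)\big)\varrho,\qquad\text{where }s(y):=\frac{(\kappa-1)y}{2-y}.
\]
Integrating this identity against $1$ and against $y-M(\beta)$ yields
\[
\beta M(\beta)+\E\,s(y)=\kappa,\qquad\beta\Var y+\Cov(y,s(y))=M(\beta).
\]
Since $s$ is nonnegative and increasing, both $\E\,s(y)$ and $\Cov(y,s(y))$ are nonnegative. Hence $\beta^2\Var y\leq\beta M(\beta)\leq\kappa$.
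\end{proof}

Thus the second update in \eqref{eq:old} saves at most a constant factor over the first, on any body. With the value $\alpha=4$ of \cite{AH}, it is always the slower of the two.

\section{Exact sampling from a segment}\label{app:line}

The procedure below combines an interval search like that of \cite{BLNR} with a dyadic envelope like that of \cite{CGLLR}.

\begin{lemma}\label{lem:line}
Let $J\subseteq[-1,1]$ be a closed interval with $0\in J$ and $|J|\geq e^{-\Gamma}$. Let $\psi_0$ be continuous and convex on $J$ with $\max\psi_0-\min\psi_0\leq L$, where $L\geq2$, and let $\psi$ be a Borel function with $|\psi-\psi_0|\leq1$. Given oracles for $J$ and $\psi$, one can use $O(\log(\Gamma L))$ calls to set up a rejection sampler for the density proportional to $e^{-\psi}$ on $J$. Each trial makes one call to each oracle, and is accepted with probability at least $1/C$.
\end{lemma}
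\begin{proof}
By binary search in $\{0,\dots,2\Gamma+1\}$, find the least $i$ for which $J$ contains $2^{-i}$ or $-2^{-i}$. Then $|J|\geq2^{-i}$ and $J\subseteq[-2^{1-i},2^{1-i}]$. Put $\lambda=2^{-i}/L$. By convexity, the interval $J_1:=\{\psi_0\leq\min\psi_0+1\}$ has length at least $\lambda$. Bisection with $O(\log L)$ calls yields an interval $J'\subseteq J$ whose end points are within $\lambda/4$ of those of $J$. In particular, $|J_1\cap J'|\geq\lambda/2$.

Next we find a point $t_0\in J$ with $\psi_0(t_0)\leq\min\psi_0+9$. Starting from $J'$, maintain an interval that contains a minimizer of $\psi_0$ over $J'$, and evaluate $\psi$ at its three quarter points. If two of the values differ by more than $2$, remove the part of the interval beyond the worse of these two points. Otherwise, convexity shows that $\psi_0$ at the midpoint is within $8$ of its minimum over the interval, and we take the midpoint as $t_0$. If the length drops below $\lambda/2$, then one of the end points lies in $J_1$, and we take the end point with the smaller value of $\psi$. This search uses $O(\log L)$ calls.

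Set $\psi=\infty$ outside $J$. By convexity,
\begin{equation}\label{eq:monotone}
\psi(t)\leq\psi(t')+11\qquad\text{whenever $t$ lies between $t_0$ and $t'$.}
\end{equation}
Define a step function with value $e^{11-\psi(t_0)}$ for $|t-t_0|<\lambda$, and with value $e^{11-\psi(t_0\pm2^j\lambda)}$ for $\pm(t-t_0)\in[2^j\lambda,2^{j+1}\lambda)$, $j\geq0$. It has $O(\log L)$ nonzero pieces, and it dominates $e^{-\psi}$ by \eqref{eq:monotone}. The central piece has mass at most $C\int_{J_1}e^{-\psi}$. Again by \eqref{eq:monotone}, each other piece has mass at most $2e^{22}$ times the integral of $e^{-\psi}$ over $\pm(t-t_0)\in[2^{j-1}\lambda,2^j\lambda)$. These intervals are disjoint, so the total mass is at most $C\int_Je^{-\psi}$. Rejection sampling from this envelope has the stated properties.
\end{proof}

\end{document}
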